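\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\EQ}{\mathsf{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\title{A mean field game with spatial spillovers and human capital:\\ the sharp condition for existence on every horizon\\ under concave production}
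\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the mean field game with spatial spillovers and human capital introduced by Ghilli, Gozzi and Zanco, for which existence was known on short horizons. For a concave Lipschitz production function $f$, we prove that the system has a solution on every finite horizon, for every initial distribution with finite first moment, if and only if
\[
\int_1^\infty\frac{\ud h}{h^2f'(h)}=\infty .
\]
Solutions are taken with a classical value function of at most linear growth. If $f(h)=(\log h)^q$ for large $h$, the condition reads $q\le2$, although full investment can make capital explode as soon as $q>1$. When the integral converges, its tail gives the order of the longest horizon, provided the initial mean capital is large and a fixed share of the agents holds capital at least comparable to it. Without concavity we obtain an explicit interval of existence.
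\end{abstract}

\tableofcontents

\section{Introduction}

When people learn faster in the company of skilled neighbours, the accumulation of human capital feeds on itself. Externalities of this kind underlie the growth models of Romer \cite{Romer} and Lucas \cite{Lucas}. They also raise a basic question: can such an economy remain in equilibrium over a long period, or does it explode? In \cite{Romer} explosion is excluded by a technological bound on the growth rate of knowledge. We are interested in what happens when there is no such bound, and the only brake is the agents' own choice between saving and consuming.

We study this question in the model of Ghilli, Gozzi and Zanco \cite{GGZ}, which is a Mean Field Game (MFG) in the sense of \cite{LL,HMC}; see \cite{GRZ} for a related epidemiological model. Each agent steers her position $x_t$ and chooses the share $s_t$ of output that she invests in her human capital $h_t$, so that
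\[
\ud h_t=\big[s_tf(h_t)F(x_t,\mu(t))-\zeta h_t\big]\ud t+\chi h_t\,\ud W_t .
\]
Here $\mu(t)$ is the distribution of the population and $F$ is a spatially weighted average of its capital, comparable to the mean capital $M(\mu(t))$. Equilibria are described by a Hamilton-Jacobi-Bellman (HJB) equation coupled with a Fokker-Planck (FP) equation. The main result of \cite{GGZ}, Theorem 4.4 there, gives a solution when the horizon $T$ lies in a short interval determined by the second moments of the initial distribution.

To our knowledge, longer horizons have not been treated. For unbounded $f$ the drift is superlinear in the pair $(h,\mu)$, so general existence theorems such as \cite{Lacker} do not apply. Existence on every finite horizon has been proved for other models of accumulation. In \cite{CFFG} the population does not enter the capital dynamics. In the deterministic minimal-time model of \cite{Arjmand} it does, but the drift grows at most linearly, uniformly with respect to the population. On the negative side, Cirant and Ghilli \cite{CG} proved non-existence on long horizons for MFGs with a strongly aggregating local cost, by a different mechanism based on the second moment of the density.

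Our main result, Theorem~\ref{thm:main}, settles the question for concave $f$. Set
\begin{equation}\label{eq:I}
\sI(R)=\int_R^\infty\frac{\ud h}{h^2f'(h)}\in(0,+\infty],\qquad R>0,
\end{equation}
with $1/0=+\infty$. Under Assumption~\ref{ass}, and for solutions in the sense of Definition~\ref{def:sol}, we prove the following.
\begin{itemize}
\item If $\sI(1)=\infty$, a solution exists for every $T$ and every initial distribution $\mu_0$ with finite first moment.
\item In any case, a solution exists for $T\le c_*\min\{1,\sI(M(\mu_0))\}$.
\item If a solution exists on $[0,T]$, then $\mu_0(h\ge R)\min\{T,1\}\le C_*\sI(R)$ for all $R>0$. So if $\sI(1)<\infty$, existence fails on any given horizon for sufficiently rich populations.
\end{itemize}
The constants $c_*,C_*$ depend neither on $f$ nor on $\mu_0$. For $f$ not necessarily concave, Theorem~\ref{thm:general} gives an explicit interval of existence, which is compared with that of \cite{GGZ} in Remark~\ref{rem:compare}. All results hold in any space dimension. We do not address uniqueness, and we have no necessary condition without concavity.

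The condition $\sI(1)=\infty$ is not the one suggested by the state equation. The inequality $M'\le CMf(M)$ leads to the Osgood condition $\int^\infty\ud h/(hf(h))=\infty$, and no estimate valid for all controls can do better (Remark~\ref{rem:examples}). The following heuristic shows what optimality changes. Suppose that all agents hold the same capital $M$ and that $f$ varies slowly. The first order condition makes the shadow price of capital behave like a negative power of $M$. By the Euler equation, this price falls at the private rate of return $f'(M)M$. Hence $M'$ is of order $M^2f'(M)$: the marginal product takes the place of the average product.

Turning this into a proof is the main task of the paper. The agents are heterogeneous, growth may be driven by a small minority, and the shadow price may be large because fast growth is expected later. We deal with this through a capital-weighted moment bound on the shadow price (Lemmas~\ref{lem:price} and~\ref{lem:aggregate}). It yields a lower bound on the time that mean capital needs to grow by a fixed factor (Proposition~\ref{prop:slow}). For non-existence we follow the median time at which agents reach each level of capital (Proposition~\ref{prop:fast}). The other tools are known. We use the logarithmic change of variable of \cite{GGZ}, Girsanov's theorem as in \cite{CL}, an envelope argument in the spirit of \cite{BS}, Schaefer's scaling device \cite{Schaefer}, and the minimization formula for conditional value-at-risk of \cite{RU}.

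Section~\ref{sec:model} presents the model and the notion of solution. Section~\ref{sec:prel} treats the HJB and FP equations, the Euler equation and the a priori estimate. Section~\ref{sec:MFG} contains the existence and non-existence theorems.

\section{The model and the assumptions}\label{sec:model}

We write $\R_+=[0,\infty)$ and $\R_{++}=(0,\infty)$. The state space is $\R^d\times\R_+$, and $\sP_j$ is the space of probability measures on it with finite $j$-th moment, with the Wasserstein distance of order $j$. For $\mu\in\sP_1$ we put $M(\mu)=\int h\,\mu(\ud x,\ud h)$. The horizon $T>0$ is finite, and all filtrations satisfy the usual conditions.

\subsection{The economic model}

The spillover available at the location $x$ is
\[
F(x,\mu)=\frac{\int\eta_1(|x-y|)\,h\,\mu(\ud y,\ud h)}{\int\eta_2(|x-y|)\,\mu(\ud y,\ud h)} .
\]
An agent regards $\Phi(t,x)=F(x,\mu(t))$ as given. She chooses progressively measurable controls $(v,s)$ with values in $K\times[0,1]$, and her state solves
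\begin{equation}\label{eq:state}
\ud x_t=v_t\,\ud t+\epsilon\,\ud Z_t,\qquad
\ud h_t=\big[s_tf(h_t)\Phi(t,x_t)-\zeta h_t\big]\ud t+\chi h_t\,\ud W_t ,
\end{equation}
where $(Z,W)$ is a Brownian motion in $\R^d\times\R$. Her consumption is $A(x)[(1-s)f(h)]^{1-\gamma}\Phi^\gamma$, and she has power utility with exponent $1-\sigma$. Thus, setting
\[
\alpha=(1-\gamma)(1-\sigma),\qquad\kappa=\gamma(1-\sigma),\qquad B(x)=\frac{A(x)^{1-\sigma}}{1-\sigma},
\]
\[
U(x,h,z,s)=B(x)\big[(1-s)f(h)\big]^\alpha z^\kappa,
\]
an agent who starts at time $t$ maximizes
\[
\bE\int_t^Te^{-\rho(r-t)}\big[U(x_r,h_r,\Phi(r,x_r),s_r)-a(v_r)\big]\ud r .
\]

\begin{assumption}\label{ass}
The following conditions hold throughout.
\begin{enumerate}
\item $\epsilon,\chi,\zeta,\rho>0$ and $\sigma,\gamma\in(0,1)$.
\item $f\colon\R_+\to\R_+$ is nondecreasing and Lipschitz with constant $L_f$, $f(0)=0$, and $f>0$ on $\R_{++}$.
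\item $\eta_1,\eta_2$ and $A$ are Lipschitz, with $0<\theta\le\eta_i\le\Theta$ and $0<\underline A\le A\le\overline A$. We put $\Lambda=\Theta/\theta$.
\item $K\subset\R^d$ is compact and convex and contains $0$. The cost $a\colon K\to\R_+$ is continuous and strictly convex, with $a(0)=0$.
\item $\mu_0\in\sP_1$ and $M_0:=M(\mu_0)>0$.
\end{enumerate}
\end{assumption}

We call $\rho,\zeta,\chi,\sigma,\gamma,\Lambda,\underline A,\overline A$ the \emph{structural parameters}. Note that $\alpha+\kappa=1-\sigma<1$ and that
\begin{equation}\label{eq:F}
\Lambda^{-1}M(\mu)\le F(x,\mu)\le\Lambda M(\mu).
\end{equation}
The sign condition $a\ge0$ is implicit in the boundary condition $V(t,x,0)=0$ of \cite{GGZ}. The excluded case $M_0=0$ is trivial: one takes $V=0$ and lets the positions diffuse.

\subsection{The Mean Field Game system}

The Hamiltonians are
\[
H_0(p)=\max_{v\in K}\{p\cdot v-a(v)\},\qquad
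H_1(x,h,z,q)=\max_{s\in[0,1]}\big\{(sf(h)z-\zeta h)q+U(x,h,z,s)\big\}.
\]
By strict convexity, $H_0$ is $C^1$, its unique maximizer is $DH_0(p)$, and $H_0(0)=0$, $DH_0(0)=0$. For $h,z>0$ the unique maximizer in $H_1$ is the continuous function
\begin{equation}\label{eq:S}
S(x,h,z,q)=1-\Big(\frac{q_0}{q\vee q_0}\Big)^{\frac1{1-\alpha}},\qquad q_0=q_0(x,h,z)=\alpha B(x)f(h)^{\alpha-1}z^{\kappa-1}.
\end{equation}
We put $S=0$ if $z=0$. Given $V$ and $\Phi$, the feedback controls are
\[
\hat v=DH_0(D_xV),\qquad\hat s=S(x,h,\Phi,D_hV)\quad\text{for }h>0,\qquad(\hat v,\hat s)=(0,0)\quad\text{for }h=0 .
\]
The system of \cite{GGZ} consists of the equations
\begin{gather}
-\partial_tV+\rho V=H_0(D_xV)+H_1(x,h,\Phi,D_hV)+\tfrac12\epsilon^2\Delta_xV+\tfrac12\chi^2h^2D^2_{hh}V,\label{eq:HJB}\\
\partial_t\mu=\tfrac12\epsilon^2\Delta_x\mu+\tfrac12\chi^2D^2_{hh}(h^2\mu)-\operatorname{div}_x(\hat v\mu)-D_h\big((\hat sf(h)\Phi-\zeta h)\mu\big),\qquad\mu(0)=\mu_0,\label{eq:FP}
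\end{gather}
coupled through $\Phi(t,x)=F(x,\mu(t))$.

Let $\sV$ be the class of continuous functions $V$ on $[0,T]\times\R^d\times\R_+$ with the following properties: $V$ is $C^{1,2}$ on $(0,T)\times\R^d\times\R_{++}$; $D_xV$ and $D_hV$ exist and are continuous on $[0,T]\times\R^d\times\R_{++}$; $V$ vanishes for $t=T$ and for $h=0$; and $V/(1+h)$ is bounded.

\begin{definition}\label{def:sol}
Let $\lambda\in(0,1]$. A pair $(V,\mu)\in\sV\times C([0,T];\sP_1)$ is a \emph{$\lambda$-solution} if, with $\Phi(t,x)=\lambda F(x,\mu(t))$,
\begin{enumerate}
\item $V$ satisfies \eqref{eq:HJB} on $(0,T)\times\R^d\times\R_{++}$;
\item $\mu$ satisfies \eqref{eq:FP} weakly, that is, after integration over $[0,t]\times\R^d\times\R_+$, for each $t\le T$, against any $\phi\in C_c^\infty([0,T]\times\R^{d+1})$.
\end{enumerate}
A \emph{solution} of the MFG is a $1$-solution.
\end{definition}

\begin{remark}
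This follows \cite[Definition 2.3]{GGZ}, with $\sP_1$ in place of $\sP_2$. We have added the continuity of $\mu$ and $DV$, and a growth bound which identifies $V$ with the value function (Lemma~\ref{lem:verif}). Our non-existence statements refer to this class. We do not ask for $D_hV$ at $h=0$. It plays no role, since the drift vanishes there, and it is not finite in general: for concave $f$, the choice $v=0$, $s=0$ gives $V\ge c(T-t)h^\alpha$ for $h\le1$.
\end{remark}

\section{Preliminary results}\label{sec:prel}

\subsection{The state equation and the interaction coefficient}

An \emph{environment} is a function $\Phi$ on $[0,T]\times\R^d$ which lies between two positive constants and satisfies, for some $C$,
\begin{equation}\label{eq:holder}
|\Phi(t,x)-\Phi(t',x')|\le C\big(|t-t'|^{1/2}+|x-x'|\big).
\end{equation}
For a solution of \eqref{eq:state} we write $\Phi_t=\Phi(t,x_t)$ and
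\[
Y_t=\exp\big(\chi W_t-(\zeta+\tfrac12\chi^2)t\big),\qquad k_t=h_t/Y_t .
\]
If $0\le\Phi\le\overline N$, It\^o's formula shows that $k$ is absolutely continuous, with
\begin{equation}\label{eq:k}
\dot k_t=\frac{s_tf(h_t)\Phi_t}{Y_t}\in[0,L_f\overline Nk_t],\qquad\text{so that}\qquad h_0\le k_t\le e^{L_f\overline Nt}h_0 .
\end{equation}
In particular, $k$ is nondecreasing, $h$ stays positive if $h_0>0$, and $h\equiv0$ if $h_0=0$.

\begin{lemma}\label{lem:state}
Let $\Phi$ be Borel with $0\le\Phi\le\overline N$. Let $(x,h)$ solve \eqref{eq:state} for some controls, with initial law $\mu_0$, and let $\mu(t)$ be the law of $(x_t,h_t)$. Then $\mu\in C([0,T];\sP_1)$, and $\mu\in C([0,T];\sP_2)$ if $\mu_0\in\sP_2$. Moreover
\[
e^{-\zeta T}M_0\le M(\mu(t))\le e^{L_f\overline NT}M_0 .
\]
The functions $F(x,\mu(t))$ and $M(\mu(t))$ satisfy \eqref{eq:holder} with a constant that depends on $\Phi$ and on the controls only through $\overline N$.
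\end{lemma}

\begin{proof}
The first assertions follow from \eqref{eq:k}, the boundedness of $K$, and the independence of $(Z,W)$ and $\sF_0$. The same facts give
\[
\bE\big[|x_t-x_r|+|h_t-h_r|+h_r|x_t-x_r|\big]\le C|t-r|^{1/2}.
\]
Since the $\eta_i$ are bounded and Lipschitz, $M(\mu(t))$ and the numerator and denominator of $F(x,\mu(t))$ are bounded and satisfy \eqref{eq:holder}. The denominator is at least $\theta$.
\end{proof}

\subsection{The Hamilton-Jacobi-Bellman equation}

\begin{proposition}\label{prop:HJB}
For every environment $\Phi$ there is a solution $V^\Phi\in\sV$ of \eqref{eq:HJB} such that
\[
|V^\Phi|+|D_xV^\Phi|+|hD_hV^\Phi|\le Ch^\alpha .
\]
If uniformly bounded environments $\Phi_n$ converge locally uniformly to an environment $\Phi$, then $DV^{\Phi_n}\to DV^\Phi$ locally uniformly on $[0,T]\times\R^d\times\R_{++}$.
\end{proposition}

\begin{proof}
For $w(t,x,y)=V(t,x,e^y)$ the equation becomes
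\[
-\partial_tw+\rho w=\tfrac12\epsilon^2\Delta_xw+\tfrac12\chi^2D^2_{yy}w+G(t,x,y,Dw),\qquad w(T,\cdot)=0,
\]
where
\[
G(t,x,y,(p,q))=H_0(p)+H_1\big(x,e^y,\Phi(t,x),e^{-y}q\big)-\tfrac12\chi^2q .
\]
The function $G$ is continuous, and locally Lipschitz in $(x,y)$, uniformly for $t\in[0,T]$ and bounded $(p,q)$. Since $f(e^y)\le L_fe^y$, it is globally Lipschitz in $(p,q)$, and $0\le G(t,x,y,0)\le Ce^{\alpha y}$. The constants in these last two properties depend on $\Phi$ only through an upper bound for it.

Let $P_t$ be the Gaussian semigroup generated by $\frac12\epsilon^2\Delta_x+\frac12\chi^2D^2_{yy}$, and let $\|\phi\|=\sup e^{-\alpha y}|\phi(x,y)|$. Then $\|P_t\phi\|+\sqrt t\,\|DP_t\phi\|\le C\|\phi\|$ for $0<t\le T$. Consider the equation
\begin{equation}\label{eq:mild}
w(t)=\int_t^Te^{-\rho(r-t)}P_{r-t}\,G(r,\cdot,Dw(r))\,\ud r
\end{equation}
in the space of continuous $w$ with continuous $Dw$ for which the norm $\sup_te^{-j(T-t)}(\|w(t)\|+\|Dw(t)\|)$ is finite. The right-hand side is Lipschitz with constant at most $C\int_0^Te^{-jr}(1+r^{-1/2})\ud r$, so it is a contraction for large $j$. This gives a unique solution and the stated bound, which also shows that $V$ extends continuously by $0$ at $h=0$.

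The source term in \eqref{eq:mild} is bounded in $\|\cdot\|$. By the Gaussian bounds on the derivatives of the kernel, $w$ and $Dw$ are locally H\"older continuous on $[0,T]\times\R^{d+1}$, again with constants depending only on an upper bound for $\Phi$. Hence the source term is continuous, has at most exponential growth, and is locally H\"older in $(x,y)$ uniformly in $t$. The heat potential of such a function is $C^{1,2}$ and solves the equation pointwise \cite[Chapter 1]{Friedman}.

Finally, the functions $(w_n,Dw_n)$ associated with $\Phi_n$ are relatively compact for locally uniform convergence. By dominated convergence every limit point solves \eqref{eq:mild} for $\Phi$, and so it equals $(w,Dw)$.
\end{proof}

A weak solution of \eqref{eq:state} with $v_t=\hat v(t,x_t,h_t)$ and $s_t=\hat s(t,x_t,h_t)$ will be called a \emph{closed-loop process}.

\begin{lemma}\label{lem:verif}
Let $\Phi$ be an environment and let $V\in\sV$ solve \eqref{eq:HJB}. If $(x,h)$ solves \eqref{eq:state} on $[t,T]$ for some controls, then on $\{h_t>0\}$
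\[
V(t,x_t,h_t)\ge\bE\Big[\int_t^Te^{-\rho(r-t)}\big[U(x_r,h_r,\Phi_r,s_r)-a(v_r)\big]\ud r\,\Big|\,\sF_t\Big].
\]
Equality holds for a closed-loop process.
\end{lemma}

\begin{proof}
By \eqref{eq:HJB}, the drift of $e^{-\rho r}V(r,x_r,h_r)$ is at most $-e^{-\rho r}(U-a)$, with equality for the feedback controls. Apply It\^o's formula on compact subsets of $(0,T)\times\R^d\times\R_{++}$. The localization can be removed because $V$ is continuous, $|V|+U\le C(1+h)$, and $\sup_{r\ge t}h_r\le Ch_t\sup_{r\ge t}Y_r/Y_t$.
\end{proof}

\subsection{The Fokker-Planck equation}

\begin{proposition}\label{prop:FP}
\begin{enumerate}
\item For every environment $\Phi$, the pair $(V^\Phi,\Phi)$ has a closed-loop process with initial law $\mu_0$, unique in law. Its marginals $\mu^\Phi(t)$ solve \eqref{eq:FP}. If $\Phi_n\to\Phi$ as in Proposition~\ref{prop:HJB}, then for all $(t,x)$
\[
F(x,\mu^{\Phi_n}(t))\to F(x,\mu^\Phi(t)),\qquad M(\mu^{\Phi_n}(t))\to M(\mu^\Phi(t)).
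\]
\item If $(V,\mu)$ is a $\lambda$-solution, then $\Phi=\lambda F(\cdot,\mu(\cdot))$ is an environment, and $\mu$ is the flow of marginals of a closed-loop process for $(V,\Phi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. On $\{h_0=0\}$ the process is $(x_0+\epsilon Z_t,0)$, whatever $\Phi$ is. On $\{h_0>0\}$, the equation for $(x,\log h)$ has a bounded drift and a constant nondegenerate diffusion matrix. Girsanov's theorem gives existence and uniqueness in law, and It\^o's formula gives \eqref{eq:FP}.

Fix the initial point, with $h_0>0$. Let $\mathcal D_n$ and $\mathcal D$ be the Girsanov densities with respect to the law of the driftless process. The drifts are uniformly bounded, and they converge pointwise by Proposition~\ref{prop:HJB} and \eqref{eq:S}. Hence $\mathcal D_n\to\mathcal D$ in probability. The densities are bounded in $L^4$, uniformly in $n$ and in the initial point, so the convergence holds in $L^2$. For bounded continuous $\phi$, the expectations of $\phi(x_t)$ and $\phi(x_t)h_t/h_0$ therefore converge and are uniformly bounded. Since $h_0$ is integrable, we conclude by dominated convergence in the initial point.

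2. We use the superposition principle in the form of \cite[Theorem 1.1]{BRS}. Let a weakly continuous curve of probability measures on $\R^n$ solve a linear FP equation with Borel coefficients. If the drift has at most linear growth and the diffusion matrix at most quadratic growth, then the curve is the flow of marginals of a solution of the corresponding martingale problem.

Here $\Phi$ is bounded by \eqref{eq:F}, so this applies on $\R^{d+1}$, with the drift extended by zero for $h<0$. A solution of the martingale problem gives a weak solution of the stochastic equation \cite[Section 5.4]{KS}, and $h\ge0$ because of its marginals. This is the required process. Lemma~\ref{lem:state} and \eqref{eq:F} now show that $\Phi$ is an environment.
\end{proof}

\subsection{The Euler equation}

In the rest of Section~\ref{sec:prel}, \emph{$f$ is concave}, $(V,\mu)$ is a $\lambda$-solution, and $(x,h)$ is the process given by Proposition~\ref{prop:FP}(2). We denote by $f'$ the right derivative. It is nonincreasing, and
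\begin{equation}\label{eq:concave}
hf'(h)\le f(h),\qquad f(h')\le\max\{1,h'/h\}\,f(h)\qquad(h,h'>0).
\end{equation}

We use capital as a numeraire. Define $\bQ$ by $\ud\bQ/\ud\bP=e^{\zeta T}Y_T$. Then $\bQ=\bP$ on $\sF_0$, and $\widetilde W_t=W_t-\chi t$ is a $\bQ$-Brownian motion, with
\[
\log Y_t=\chi\widetilde W_t+(\tfrac12\chi^2-\zeta)t .
\]
We write $\EQ$ for expectation under $\bQ$, and $\EQ_\tau$ for conditional expectation given $\sF_\tau$. The function
\[
m(t):=\EQ[k_t]=e^{\zeta t}M(\mu(t))
\]
is absolutely continuous and nondecreasing, with $m(0)=M_0$ and $\dot m=\EQ[\dot k]$. Agents with $h_0=0$ contribute nothing to $m$. \emph{The processes below are defined on $\{h_0>0\}$, and their expectations are taken over this event.}

The discounted shadow price of capital, the price above which the agent invests, and the rate of return are, respectively,
\[
p_t=e^{-(\rho+\zeta)t}D_hV(t,x_t,h_t),\qquad\pi_t=e^{-(\rho+\zeta)t}q_0(x_t,h_t,\Phi_t),\qquad\omega_t=f'(h_t)\Phi_t .
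\]
The processes $p$ and $\pi$ are continuous, $\pi>0$, $p_T=0$, and $\omega$ is bounded and nonnegative. By \eqref{eq:S},
\begin{equation}\label{eq:s}
s_t=1-\Big(\frac{\pi_t}{p_t\vee\pi_t}\Big)^{\frac1{1-\alpha}} .
\end{equation}
We put $D(t,r)=\exp\int_t^r\omega_u\,\ud u$.

\begin{lemma}\label{lem:euler}
We have $p\ge0$. For all stopping times $\tau\le\tau'\le T$,
\begin{gather}
p_\tau\ge\EQ_\tau\int_\tau^{\tau'}\omega_r\pi_r\,\ud r,\label{eq:E1}\\
p_\tau=\EQ_\tau\Big[D(\tau,\tau')\,p_{\tau'}+\int_\tau^{\tau'}D(\tau,r)\,\omega_r(\pi_r-p_r)^+\ud r\Big].\label{eq:E2}
\end{gather}
\end{lemma}

\begin{proof}
It is enough to argue on the events $\{1/n\le h_0\le n\}\in\sF_0$. There $\sup_th_t$ and $\sup_th_t^{-1}$ have all moments. So does $\sup_t\pi_t$, because $f(h)\ge f(1)\min\{1,h\}$.

Fix $t<T$. For $0<|\delta|\le\frac12$, let $h^\delta$ solve the second equation in \eqref{eq:state} on $[t,T]$, with the same processes $x$ and $s$ and with $h^\delta_t=(1+\delta)h_t$. The difference $h^\delta-h$ solves a linear equation, so
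\[
\frac{h^\delta_r-h_r}{\delta}=h_t\,\frac{Y_r}{Y_t}\exp\int_t^rs_u\Phi_u\,\frac{f(h_u^\delta)-f(h_u)}{h^\delta_u-h_u}\,\ud u .
\]
The semimartingale $\log h$ has quadratic variation $\chi^2t$. By the occupation time formula, it spends no time in the countable set corresponding to the points where $f$ is not differentiable. Hence the right-hand side converges to $h_t(Y_r/Y_t)\exp\int_t^rs_u\omega_u\,\ud u$ as $\delta\to0$.

Lemma~\ref{lem:verif} holds with equality for $h$ and with inequality for $h^\delta$. Subtract, divide by $\delta$, and let $\delta\to0$ from each side. The difference quotients are dominated, since $h^\delta_r$ and $h_r$ lie between constant multiples of $h_tY_r/Y_t$. As $D_hU=(1-s)^\alpha f'(h)z\,q_0$, we obtain, after passing from $\bP$ to $\bQ$,
\[
p_t=\EQ_t\int_t^T\exp\Big(\int_t^rs_u\omega_u\,\ud u\Big)(1-s_r)^\alpha\omega_r\pi_r\,\ud r .
\]
Thus $p\ge0$, and $p_t+\int_0^t\omega_r\big[s_rp_r+(1-s_r)^\alpha\pi_r\big]\ud r$ is a square integrable $\bQ$-martingale. By \eqref{eq:s}, the bracket equals $p_r\vee\pi_r$. Optional stopping gives \eqref{eq:E1}. Writing $p\vee\pi=p+(\pi-p)^+$ and integrating by parts with the bounded factor $D(0,t)$ gives \eqref{eq:E2}.
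\end{proof}

\subsection{An a priori estimate on the growth of mean capital}

Fix $\overline T\ge T$. In this subsection, $c$ and $C$ are positive constants that depend only on $\overline T$ and on the structural parameters. In particular they do not depend on $f$, $\mu_0$ or $\lambda$. By \eqref{eq:F},
\begin{equation}\label{eq:pi}
\Phi_t\le Cm(t),\qquad c\,m(t)^{\kappa-1}\le\lambda^{1-\kappa}f(h_t)^{1-\alpha}\pi_t\le C\,m(t)^{\kappa-1}.
\end{equation}
Accordingly, we normalize the shadow price by setting
\[
u_t=\lambda^{1-\kappa}f(h_t)^{1-\alpha}p_t .
\]
Let $b=1+\sigma/2$ and $\alpha'=\alpha+b-1$. Since $\alpha'=1-\kappa-\sigma/2$, we can fix $\nu>1$ such that
\[
\xi:=\nu\alpha'<1<\beta:=\nu(1-\kappa).
\]
Finally, we introduce the nonincreasing (not adapted) process
\[
\Gamma_t=\max_{t\le r\le T}k_r^\xi\,m(r)^{-\beta}.
\]

The first lemma says that an agent's shadow price can be high only if she expects to outgrow the economy.

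\begin{lemma}\label{lem:price}
For every stopping time $\tau\le T$ we have $u_\tau^\nu\le Ck_\tau^{-\xi}\,\EQ_\tau[\Gamma_\tau]$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We smooth $f$ on the logarithmic scale. Put $s_*=b^{-1/2}$ and $z_*=\frac12\log b$. Choose a probability density $\varphi\in C_c^\infty((0,z_*))$, and let
\[
g(y)=\int f(e^{y-z})\varphi(z)\,\ud z,\qquad\ell=\log g .
\]
With $h=e^y$, \eqref{eq:concave} and the monotonicity of $f$ and $f'$ give
\[
e^{-z_*}f(h)\le g(y)\le f(h),\qquad e^{-z_*}hf'(h)\le g'(y)\le g(y),\qquad|g''(y)|\le\|\varphi''\|_{L^1}f(h).
\]
Therefore
\begin{equation}\label{eq:ell}
|\ell(y)-\log f(h)|\le C,\qquad e^{-z_*}\frac{hf'(h)}{f(h)}\le\ell'(y)\le1,\qquad|\ell''(y)|\le C .
\end{equation}

\emph{Step 2.} Let $K_*=(1-s_*)^{\alpha-1}>1$ and $\tau'=\inf\{t\ge\tau:p_t\le K_*\pi_t\}$. Since $p_T=0$, we have $\tau'\le T$ and $p_{\tau'}\le K_*\pi_{\tau'}$. On $[\tau,\tau')$ we have $p>\pi$ and, by \eqref{eq:s}, $s\ge s_*$. Thus \eqref{eq:E2} yields
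\begin{equation}\label{eq:ptau}
p_\tau\le K_*\,\EQ_\tau\big[D(\tau,\tau')\,\pi_{\tau'}\big].
\end{equation}
The process $y=\log h$ satisfies
\[
\ud y_t=\Big[\frac{s_tf(h_t)\Phi_t}{h_t}+\tfrac12\chi^2-\zeta\Big]\ud t+\chi\,\ud\widetilde W_t .
\]
Since $e^{z_*}/s_*=b$, \eqref{eq:ell} gives
\[
\omega_t\le b\,\ell'(y_t)\,\frac{s_tf(h_t)\Phi_t}{h_t}\qquad\text{on }[\tau,\tau').
\]
Applying It\^o's formula to $\ell(y_t)$ and using \eqref{eq:ell} again, we find
\begin{equation}\label{eq:D}
D(\tau,\tau')\le C\Big(\frac{f(h_{\tau'})}{f(h_\tau)}\Big)^b\exp\Big(-b\chi\int_\tau^{\tau'}\ell'(y_t)\,\ud\widetilde W_t\Big).
\end{equation}

\emph{Step 3.} Insert \eqref{eq:D} and \eqref{eq:pi} in \eqref{eq:ptau}. The ratio $f(h_{\tau'})/f(h_\tau)$ then appears with the exponent $b-(1-\alpha)=\alpha'$. By \eqref{eq:concave} and the monotonicity of $k$, this ratio is at most $(k_{\tau'}/k_\tau)\max\{1,Y_{\tau'}/Y_\tau\}$. Hence
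\[
u_\tau\le C\,\EQ_\tau\Big[\Big(\frac{k_{\tau'}}{k_\tau}\Big)^{\alpha'}m(\tau')^{\kappa-1}\,\Xi\Big],\qquad
\Xi=\max\Big\{1,\frac{Y_{\tau'}}{Y_\tau}\Big\}^{\alpha'}\exp\Big(-b\chi\int_\tau^{\tau'}\ell'(y_t)\,\ud\widetilde W_t\Big).
\]
As $0\le\ell'\le1$ and $\tau'-\tau\le\overline T$, we have $\EQ_\tau[\Xi^{\nu/(\nu-1)}]\le C$. H\"older's inequality now gives
\[
u_\tau^\nu\le Ck_\tau^{-\xi}\,\EQ_\tau\big[k_{\tau'}^\xi\,m(\tau')^{-\beta}\big]\le Ck_\tau^{-\xi}\,\EQ_\tau[\Gamma_\tau].\qedhere
\]
\end{proof}

The second lemma says that, on average, agents cannot outgrow the economy that they form. This is where we use that $m$ is the mean of $k$.

\begin{lemma}\label{lem:aggregate}
For every $t\in[0,T]$,
\[
\EQ\int_0^T\Gamma_{r\vee t}\,k_r^{-\xi}\,\ud k_r\le C\,m(t)^{1-\beta}.
\]
\end{lemma}

\begin{proof}
Since $m$ and $k$ are nondecreasing, for every $t'\le T$ we have
\[
\Gamma_{t'}\le k_{t'}^\xi\,m(t')^{-\beta}+\xi\int_{t'}^Tm(r')^{-\beta}k_{r'}^{\xi-1}\,\ud k_{r'} .
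\]
We use this with $t'=r\vee t$ and integrate against $k_r^{-\xi}\ud k_r$. Recall that $\int_0^{r'}k^{-\xi}\ud k\le k_{r'}^{1-\xi}/(1-\xi)$. The first term contributes at most
\[
\frac{k_t\,m(t)^{-\beta}}{1-\xi}+\int_t^Tm^{-\beta}\,\ud k .
\]
By Fubini's theorem, the second contributes at most $\frac{\xi}{1-\xi}\int_t^Tm^{-\beta}\ud k$. The expectation of the sum is
\[
\frac1{1-\xi}\Big(m(t)^{1-\beta}+\int_t^Tm^{-\beta}\,\ud m\Big)\le\frac{\beta}{(1-\xi)(\beta-1)}\,m(t)^{1-\beta}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:slow}
There are $L>2$ and $c_1,\delta\in(0,1)$, depending only on $\overline T$ and on the structural parameters, with the following property. If $0\le t_1<t_2\le T$, $m(t_1)=R$ and $m(t_2)=LR$, then
\[
t_2-t_1\ge c_1\min\Big\{1,\frac1{Rf'(\delta R)}\Big\}.
\]
\end{proposition}

\begin{proof}
We choose $\delta$ in Step 1, and $L$ and $c_1$ at the end. The constants $C$ do not depend on $L$ or $c_1$. Put $\Delta=t_2-t_1$ and suppose, for a contradiction, that
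\[
\Delta\le c_1,\qquad\Delta Rf'(\delta R)\le c_1 .
\]
Let $t_1'\in(t_1,t_2)$ satisfy $m(t_1')=2R$, and let $\mathcal A_r=\{s_r>0,\ h_r>2\delta R\}\in\sF_r$.

\emph{Step 1: poor agents account for little of the growth.} The function $\psi(h)=h/(h+2\delta R)$ satisfies $0\le\psi\le1$, $0\le h\psi'\le1$ and $|h^2\psi''|\le1$. Moreover $\psi'\ge1/(8\delta R)$ on $[0,2\delta R]$. It\^o's formula under $\bP$ gives
\[
\bE\int_0^T\psi'(h_r)s_rf(h_r)\Phi_r\,\ud r\le1+(\zeta+\chi^2)\overline T .
\]
By \eqref{eq:k} and the definition of $\bQ$,
\[
\EQ\int_0^T\ind_{\{h_r\le2\delta R\}}\ud k_r=\bE\int_0^Te^{\zeta r}\ind_{\{h_r\le2\delta R\}}s_rf(h_r)\Phi_r\,\ud r\le C\delta R .
\]
Fix $\delta$ so that $C\delta\le\frac12$. Since $m(t_1')-m(t_1)=R$, and $\dot k_r=0$ when $s_r=0$, we get
\begin{equation}\label{eq:investors}
\EQ\int_{t_1}^{t_1'}\ind_{\mathcal A_r}\,\ud k_r\ge\frac R2 .
\end{equation}

\emph{Step 2: an agent who invests expects a high shadow price.} Fix $r\in[t_1,t_1']$, and let
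\[
\vartheta=t_2\wedge\inf\{t\ge r:Y_t\le Y_r/2\}.
\]
We work on $\mathcal A_r$. For $t\in[r,\vartheta]$ we have $h_t\ge h_r/2>\delta R$, hence $f(h_t)\ge f(h_r)/2$. Also $m(r)/2\le m(t)\le LR$. By \eqref{eq:pi},
\[
\pi_t\le C\pi_r\quad\text{on }[r,\vartheta],\qquad\int_r^\vartheta\omega_t\,\ud t\le CLRf'(\delta R)\Delta\le CLc_1 .
\]
Since $s_r>0$, we have $\pi_r<p_r$. Thus \eqref{eq:E2} gives
\[
\pi_r\le e^{CLc_1}\big(\EQ_r[p_\vartheta]+CLc_1\pi_r\big).
\]
If $Lc_1$ is small enough, it follows that $\pi_r\le4\,\EQ_r[p_\vartheta]$. Multiply by $\lambda^{1-\kappa}f(h_r)^{1-\alpha}$, and use \eqref{eq:pi}, $m(r)\le2R$ and $f(h_r)\le2f(h_\vartheta)$. We obtain
\begin{equation}\label{eq:high}
R^{\kappa-1}\le C\,\EQ_r[u_\vartheta]\qquad\text{on }\mathcal A_r .
\end{equation}

\emph{Step 3: conclusion.} Doob's inequality and $\Delta\le1$ give $\bQ(\vartheta<t_2\mid\sF_r)\le C\Delta$. We have $u_\vartheta\le u_{t_2}+u_\vartheta\ind_{\{\vartheta<t_2\}}$. By H\"older's inequality, Lemma~\ref{lem:price}, and the monotonicity of $k$ and $\Gamma$,
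\[
\big(\EQ_r[u_\vartheta]\big)^\nu\le C\Big(\EQ_r[u_{t_2}^\nu]+\Delta^{\nu-1}\EQ_r[u_\vartheta^\nu]\Big)\le Ck_r^{-\xi}\,\EQ_r\big[\Gamma_{t_2}+\Delta^{\nu-1}\Gamma_r\big].
\]
Together with \eqref{eq:high}, this yields
\[
R^{-\beta}\ind_{\mathcal A_r}\le Ck_r^{-\xi}\,\EQ_r\big[\Gamma_{r\vee t_2}+c_1^{\nu-1}\Gamma_{r\vee t_1}\big].
\]
Multiply by $\dot k_r$, which is nonnegative and $\sF_r$-measurable. Then take expectations and integrate over $r\in[t_1,t_1']$. By \eqref{eq:investors} and Lemma~\ref{lem:aggregate}, used at $t_2$ and at $t_1$,
\[
\tfrac12R^{1-\beta}\le C\big(L^{1-\beta}+c_1^{\nu-1}\big)R^{1-\beta}.
\]
Since $\beta>1$ and $\nu>1$, this is false if we first choose $L$ large, and then $c_1$ small enough for this inequality and for Step 2.
\end{proof}

\section{Solvability of the Mean Field Game}\label{sec:MFG}

We first reduce existence to a bound on mean capital. Concavity is not needed for this. We truncate the interaction by a factor that is constant in time, as in \cite{Schaefer}. This keeps $\Phi$ comparable to a fixed multiple of mean capital, which is essential in \eqref{eq:pi}.

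\begin{proposition}\label{prop:fixed}
Suppose there is $N<\infty$ such that $\max_tM(\mu(t))\le N$ for every $\lambda\in(0,1]$ and every $\lambda$-solution $(V,\mu)$ on $[0,T]$. Then the MFG has a solution on $[0,T]$.
\end{proposition}

\begin{proof}
For an environment $\Phi\le\Lambda N$, define
\[
\lambda(\Phi)=\min\Big\{1,\frac N{\max_tM(\mu^\Phi(t))}\Big\},\qquad(\mathcal T\Phi)(t,x)=\lambda(\Phi)\,F(x,\mu^\Phi(t)).
\]
By \eqref{eq:F} and Lemma~\ref{lem:state}, there are constants $c_N,C_N>0$, independent of $\Phi$, such that $c_N\le\mathcal T\Phi\le\Lambda N$ and $\mathcal T\Phi$ satisfies \eqref{eq:holder} with constant $C_N$. Let $\mathcal C$ be the set of all functions with these two properties. It is nonempty, convex, compact for locally uniform convergence, and invariant under $\mathcal T$.

Let $\Phi_n\to\Phi$ in $\mathcal C$. The convergences in Proposition~\ref{prop:FP}(1) are locally uniform, by the equicontinuity in Lemma~\ref{lem:state}. Hence $\lambda(\Phi_n)\to\lambda(\Phi)$ and $\mathcal T\Phi_n\to\mathcal T\Phi$. The Schauder-Tychonoff theorem provides a fixed point $\Phi$, and $(V^\Phi,\mu^\Phi)$ is a $\lambda(\Phi)$-solution. The hypothesis forces $\lambda(\Phi)=1$.
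\end{proof}

By Proposition~\ref{prop:FP}(2) and Lemma~\ref{lem:state}, every solution satisfies $\mu\in C([0,T];\sP_2)$ when $\mu_0\in\sP_2$. For a general production function we obtain the following result.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} hold, and let $\hat f$ be the least concave majorant of $f$ on $\R_+$. Set $T_f=\infty$ if $\Lambda\hat f(M_0)\le\zeta$, and otherwise
\[
T_f=\int_{M_0}^\infty\frac{\ud y}{y\,(\Lambda\hat f(y)-\zeta)}\ \ge\ \frac1{\Lambda L_fM_0}.
\]
Then the MFG has a solution on $[0,T]$ for every $T<T_f$. In particular, it has a solution on every finite horizon if $M_0\le\zeta/(\Lambda L_f)$, or if $\int_1^\infty\ud y/(y\hat f(y))=\infty$.
\end{theorem}

\begin{proof}
The function $\hat f$ is concave and $0\le\hat f(y)\le L_fy$, so it is nondecreasing and Lipschitz. For a $\lambda$-solution, put $M(t)=M(\mu(t))$. Proposition~\ref{prop:FP}(2), \eqref{eq:F} and Jensen's inequality give, for almost every $t$,
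\[
\dot M=\bE[s_tf(h_t)\Phi_t]-\zeta M\le M\big(\Lambda\hat f(M)-\zeta\big).
\]
The solution of the corresponding differential equation with initial value $M_0$ is finite on $[0,T_f)$ and dominates $M$. Now apply Proposition~\ref{prop:fixed}.
\end{proof}

\begin{remark}\label{rem:compare}
The interval in \cite[Theorem 4.4]{GGZ} does not involve $L_f$. It comes from bounding the drift of $h$ by $(\zeta+2F)h$, which is valid under the normalization $L_f\le2$. (Some normalization is needed, as Theorem~\ref{thm:main}(3) shows for $f(h)=L_fh$.) Its right endpoint is at most
\[
\frac{\sqrt{(\log z)/z}}{2\Lambda\sqrt{72\,\bE[h_0^2]}}
\]
for a parameter $z>1$, and so it is smaller than $1/(27\Lambda M_0)$. For $L_f\le2$, the interval of Theorem~\ref{thm:general} is therefore larger.
\end{remark}

We turn to the obstruction to long horizons. Recall that $\sI$ was defined in \eqref{eq:I}. For concave $f$, it is either finite for all $R>0$ or infinite for all $R>0$.

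\begin{proposition}\label{prop:fast}
Let $f$ be concave. There is $C_*\ge1$, depending only on the structural parameters, such that if the MFG has a solution on $[0,T]$, then
\[
\mu_0(h\ge R)\,\min\{T,1\}\le C_*\,\sI(R)\qquad\text{for every }R>0 .
\]
\end{proposition}

\begin{proof}
We may assume that $\varpi:=\mu_0(h\ge R)>0$ and $\sI(R)<\infty$, so that $f'>0$ everywhere. We use the notation of Lemma~\ref{lem:euler}, with $\lambda=1$. Only times $t\le1$ will occur, and all constants depend only on the structural parameters.

\emph{Step 1: hitting times and their medians.} Choose $T_0\in(0,1]$ such that $Y$ stays in $(\frac12,2)$ on $[0,T_0]$ with $\bQ$-probability at least $\frac34$. Put $T_1=T\wedge T_0$ and $R_n=2^nR$, and define
\[
\vartheta=T_1\wedge\inf\{t:Y_t\notin(\tfrac12,2)\},\qquad\tau_n=\vartheta\wedge\inf\{t:k_t\ge R_n\}.
\]
Let $\overline\bQ=\bQ(\,\cdot\mid h_0\ge R)$, with expectation $\overline\EQ$. Under $\overline\bQ$ we have $\tau_0=0$. Since $Y$ is independent of $\sF_0$, we also have $\overline\bQ(\vartheta=T_1)\ge\frac34$.

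Let $t_n$ be a median of $\tau_n$ under $\overline\bQ$. Suppose that $t_n<T_1$. The event $\{\tau_n\le t_n,\ \vartheta=T_1\}$ has $\overline\bQ$-probability at least $\frac14$, and on it $k_{t_n}\ge R_n$. By the monotonicity of $m$ and \eqref{eq:F},
\begin{equation}\label{eq:mlow}
m(t)\ge\tfrac14\varpi R_n,\qquad\Phi_t\ge c\,\varpi R_n\qquad\text{for }t\in[t_n,T_1].
\end{equation}

\emph{Step 2: the time needed to double one's capital.} We claim that if $t_n<T_1$, then
\begin{equation}\label{eq:double}
\overline\EQ\big[(\tau_{n+1}-\tau_n\vee t_n)^+\big]\le\delta_n:=\frac C{\varpi R_nf'(4R_n)} .
\end{equation}
Define
\[
\varsigma=\tau_{n+1}\wedge(\tau_n\vee t_n),\qquad\varsigma'=\tau_{n+1}\wedge\inf\{t\ge\varsigma:p_t\le2\pi_t\}.
\]
The left-hand side of \eqref{eq:double} equals $\overline\EQ[\tau_{n+1}-\varsigma]$. For $t\in[\varsigma,\tau_{n+1})$ we have $R_n\le k_t<2R_n$ and $R_n/2\le h_t\le4R_n$, and \eqref{eq:mlow} holds.

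On $[\varsigma,\varsigma')$, \eqref{eq:s} gives $s\ge\frac12$, so $\dot k\ge c\,\varpi R_nf(R_n/2)$. Since $k$ increases by at most $R_n$ on this interval, \eqref{eq:concave} yields
\[
\varsigma'-\varsigma\le\frac C{\varpi f(R_n/2)}\le\frac C{\varpi R_nf'(4R_n)} .
\]
Next, on $[\varsigma,\tau_{n+1})$ we have
\[
\omega_t\pi_t\ge c\,f'(4R_n)f(4R_n)^{\alpha-1}(\varpi R_n)^\kappa,\qquad\pi_t\le Cf(R_n/2)^{\alpha-1}(\varpi R_n)^{\kappa-1}.
\]
On $\{\varsigma'<\tau_{n+1}\}$, \eqref{eq:E1} gives
\[
2\pi_{\varsigma'}\ge p_{\varsigma'}\ge\EQ_{\varsigma'}\int_{\varsigma'}^{\tau_{n+1}}\omega_t\pi_t\,\ud t .
\]
As $f(4R_n)\le8f(R_n/2)$, it follows that
\[
\EQ_{\varsigma'}[\tau_{n+1}-\varsigma']\le\frac C{\varpi R_nf'(4R_n)} .
\]
Because $\{h_0\ge R\}\in\sF_0$, we can average this under $\overline\bQ$, and \eqref{eq:double} follows.

\emph{Step 3: summation.} The medians themselves need not satisfy a recursion, so we use the functional of \cite{RU},
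\[
\Psi_n=\min_{t\in\R}\big\{t+2\,\overline\EQ[(\tau_n-t)^+]\big\}.
\]
The expression in braces equals $\overline\EQ[\tau_n]+\overline\EQ|\tau_n-t|$, so the minimum is attained at $t_n$. Hence $\Psi_n\ge t_n$ and $\Psi_0=0$. Since $\tau_{n+1}\ge\tau_n$,
\[
(\tau_{n+1}-t_n)^+=(\tau_n-t_n)^++(\tau_{n+1}-\tau_n\vee t_n)^+ .
\]
Taking $t=t_n$ in the definition of $\Psi_{n+1}$, we conclude that $\Psi_{n+1}\le\Psi_n+2\delta_n$ whenever $t_n<T_1$.

If $2\sum_n\delta_n<T_1$, induction gives $t_n<T_1$ for all $n$. Then \eqref{eq:mlow} gives $m(T_1)=\infty$, which is impossible. Therefore $T_1\le2\sum_n\delta_n$. Finally,
\[
\frac1{R_nf'(4R_n)}\le8\int_{4R_n}^{8R_n}\frac{\ud h}{h^2f'(h)},
\]
so that $T_0\min\{T,1\}\le T_1\le C\,\sI(R)/\varpi$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $f$ be concave. There are constants $c_*,C_*>0$, depending only on the structural parameters, such that the following statements hold for solutions in the sense of Definition~\ref{def:sol}.
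\begin{enumerate}
\item If $\sI(1)=\infty$, the MFG has a solution on $[0,T]$ for every $T>0$.
\item The MFG has a solution on $[0,T]$ whenever $T\le c_*\min\{1,\sI(M_0)\}$.
\item The MFG has no solution on $[0,T]$ if $\mu_0(h\ge R)\min\{T,1\}>C_*\,\sI(R)$ for some $R>0$.
\end{enumerate}
Consequently, the MFG has a solution for every $T>0$ and every $\mu_0\in\sP_1$ if and only if
\[
\int_1^\infty\frac{\ud h}{h^2f'(h)}=\infty .
\]
If this condition fails, then for each $T>0$ there is $R>0$ such that no solution on $[0,T]$ exists for any $\mu_0$ concentrated on $\{h\ge R\}$.
\end{theorem}

\begin{proof}
\emph{Step 1.} Fix $\overline T\ge T$, and let $L,c_1,\delta$ be given by Proposition~\ref{prop:slow}. Put
\[
R_j=L^jM_0,\qquad d_j=\frac1{R_jf'(\delta R_j)}\in(0,+\infty],\qquad\Sigma=\sum_{j\ge0}\min\{1,d_j\}.
\]
We show that a solution exists if $T<c_1\Sigma$. Choose $n$ with $T<c_1\sum_{j<n}\min\{1,d_j\}$, and let $(V,\mu)$ be a $\lambda$-solution. If $m(T)\ge R_n$, the continuous nondecreasing function $m$ passes through $R_0,\dots,R_n$. Proposition~\ref{prop:slow} then gives $T\ge c_1\sum_{j<n}\min\{1,d_j\}$, a contradiction. Hence $M(\mu(t))\le m(T)<R_n$ for all $t$, and this bound does not depend on $\lambda$. Proposition~\ref{prop:fixed} provides a solution.

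\emph{Step 2.} Since $f'$ is nonincreasing,
\[
\int_{\delta R_j/L}^{\delta R_j}\frac{\ud h}{h^2f'(h)}\le\frac L\delta\,d_j,\qquad\text{and so}\qquad\sum_{j\ge0}d_j\ge\frac\delta L\,\sI(M_0).
\]
Suppose that $\sI(1)=\infty$. Either $f'$ vanishes somewhere, and then $d_j=\infty$ for all large $j$, or the $d_j$ are finite and their sum diverges. In both cases $\Sigma=\infty$. Taking $\overline T=T$ proves statement 1.

In general,
\[
\Sigma\ge\min\Big\{1,\sum_jd_j\Big\}\ge\frac\delta L\min\{1,\sI(M_0)\}.
\]
Taking $\overline T=1$ and $c_*=c_1\delta/(2L)$ proves statement 2.

\emph{Step 3.} Statement 3 is Proposition~\ref{prop:fast}. If $\sI(1)<\infty$, then $\sI(R)\to0$ as $R\to\infty$, which gives the last assertion. The equivalence follows from this and from statement 1, the case $M_0=0$ being trivial.
\end{proof}

\begin{corollary}\label{cor:lifespan}
Let Assumption~\ref{ass} hold, with $f$ concave and $\sI(1)<\infty$. Let $T^*(\mu_0)$ be the supremum of the horizons on which the MFG has a solution. Suppose that, for some $\varpi\in(0,1]$,
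\[
\mu_0(h\ge\varpi M_0)\ge\varpi,\qquad C_*\,\sI(M_0)<\varpi^2,
\]
with $C_*$ as in Proposition~\ref{prop:fast}. Then
\[
c_*\,\sI(M_0)\le T^*(\mu_0)\le C_*\,\varpi^{-2}\,\sI(M_0).
\]
\end{corollary}

\begin{proof}
Since $\sI(M_0)<1$, the lower bound is Theorem~\ref{thm:main}(2). A change of variable and the monotonicity of $f'$ give $\sI(\varpi M_0)\le\varpi^{-1}\sI(M_0)$. The upper bound follows from Proposition~\ref{prop:fast} with $R=\varpi M_0$.
\end{proof}

\begin{remark}\label{rem:examples}
We illustrate the results with $\mu_0$ concentrated on $\{h=R\}$ and $R$ large.

For $f(h)=\min\{h,h^q\}$ with $0<q\le1$, we have $\sI(R)=R^{-q}/q^2$. So $T^*$ is of order $R^{-q}$, and a restriction on the horizon cannot be avoided.

Now let $q>0$, and take the concave function
\[
f(h)=(q/e)^q\,h\quad\text{for }h\le e^q,\qquad f(h)=(\log h)^q\quad\text{for }h\ge e^q .
\]
Solutions exist for all horizons and all data exactly when $q\le2$. For $q>2$, $T^*$ is of order $(\log R)^{2-q}$.

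Theorem~\ref{thm:general} gives existence for all horizons and all data only when $q\le1$, and no bound that is uniform over all controls can go further. Indeed, suppose that everybody chooses $s\equiv1$ and that $\Phi=F(\cdot,\mu(\cdot))$, where $\mu\in C([0,T_0];\sP_1)$ is the resulting flow and $T_0$ is as in the proof of Proposition~\ref{prop:fast}. Let $z(t)$ be the essential infimum of $k_t$ on the event that $Y$ stays in $(\frac12,2)$ up to time $T_0$. Then $m\ge\frac34z$, and \eqref{eq:k} gives
\[
z(t)\ge R+c\int_0^tz(r)f(z(r))\,\ud r .
\]
For $q>1$ and large $R$, this forces $z$ to become infinite before $T_0$, so no such flow exists. Thus for $1<q\le2$ explosion is technologically possible, and it is the agents' optimal behaviour that prevents it.
\end{remark}

\end{document}
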